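# Explainable Neural Networks with Two-Input Pathways: Matching Sample Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SparXnet model of Ledent and Liu sums $K$ pathways, each applying a learned Lipschitz function to a softmax mixture of $d$ features. Its authors prove a sample complexity bound nearly linear in $K$, and observe that Lipschitz classes remain small with two inputs. We determine how far their guarantee can be improved when each pathway has two inputs. Assume bounded features and labels, unit Lipschitz and output-weight norms, $d\ge3$, and small $\epsilon$. If the regression function belongs to the model, the distribution-free sample complexity for squared error $\epsilon$ is
$$\Theta\big(\epsilon^{-2}\log(2+\min\{K,1/\epsilon\}+d\epsilon)\big),$$
with absolute constants. The logarithm of $K$ is necessary even with three features and almost saturated softmax weights. Without the assumption on the regression function, learners that output a model in the class need $\Theta(\epsilon^{-2}\log(d/\epsilon))$ samples for excess square loss $\epsilon$, for every $K$. Our upper bound also gives the optimal dimension-free rate $\sqrt{\log N/N}$ for the empirical 1-Wasserstein distance maximized over two-dimensional projections of a distribution on a Hilbert ball.

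## 1 Introduction

A predictor is easy to inspect when it is a sum of functions that can be plotted. SparXnet (Ledent and Liu, 2025) builds such predictors while also selecting features. Each of its $K$ pathways mixes the $d$ features through a softmax gate and applies a learned Lipschitz function. A linear layer of bounded $\ell_1$ norm combines the results. From $N$ samples, Ledent and Liu obtain an excess risk of order
$$\sqrt{K\log(dN)/N}\,\log N. \tag{1}$$
They attribute this guarantee to the small size of Lipschitz classes in one or two variables, and they analyze the case of one variable.

Two variables is where the limits of this approach lie. With one input per pathway, convexity and a bound of Boedihardjo (2024) already replace (1) by $\sqrt{\log d/N}$. With three inputs, a single Lipschitz function cannot be learned at a rate near $N^{-1/2}$. Two inputs allow pairwise interactions, which can still be displayed as heat maps. They are also the critical case, in which every spatial scale contributes equally to the entropy integral.

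In this case the number of pathways has a real cost. Taking convex combinations leaves Rademacher complexity unchanged, so one might expect $K$ to be irrelevant under an $\ell_1$ constraint. We show that it makes regression harder for every estimator.

Our contributions are the following. All sample complexities are for $d\ge3$ and sufficiently small $\epsilon$.

- We construct $\Omega(\gamma^{-2}\log\min\{K,1/\gamma\})$ points in $\mathbb R^3$ that $K$ two-input pathways shatter with any small margin $\gamma$. Every gate puts weight at least $1-\sqrt\gamma$ on a single feature.
- We determine the uniform metric entropy, the fat-shattering dimension and the sample complexity of well-specified regression, up to absolute constants, jointly in $K$, $d$ and the accuracy.
- We remove the factor $\sqrt K\log N$ from (1) for the larger two-input class. For square loss, the resulting sample complexity is optimal among learners that output a member of the class. It is optimal among all learners when $K\ge1/\epsilon$.
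- We show that maximizing over two-dimensional projections of a Hilbert ball does not worsen the worst-case planar matching rate.

Section 2 reviews earlier work, Section 3 defines the model, and Section 4 states the results. Section 5 concludes, and the Appendix contains the proofs.

## 2 Related Works

Additive models with pairwise interactions were advocated for their intelligibility by Lou et al. (2013). Park et al. (2026) select higher-order components through softmax weights. Minimax rates for approximately sparse additive models are given by Yuan and Zhou (2015), and lower bounds for combinations of univariate ridge functions by Klusowski and Barron (2017). The effect studied here requires both bivariate components and gates that mix features.

The factor $\sqrt{\log N}$ for planar Lipschitz functions goes back to the matching theorem of Ajtai, Komlós and Tusnády (1984). Their lower bound is an input to our construction. By itself it concerns average correlation with random signs: a single planar Lipschitz class shatters only $O(\gamma^{-2})$ points with margin $\gamma$. Our upper bound uses the heat-kernel and Fourier approach to matching of Ambrosio et al. (2019) and Bobkov and Ledoux (2021).

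Suprema over Lipschitz functions and projections define the projection robust Wasserstein distance (Niles-Weed and Rigollet, 2019; Lin et al., 2020). The closest result to ours is Lemma 2.5 of Boedihardjo (2024), which combines majorizing measures for the projections with uniform covers of the functions. For two-dimensional projections it gives $\log N/\sqrt N$ on a Hilbert ball, and $(\sqrt{\log d}+\log N)/\sqrt N$ for our class. These are the best earlier bounds that we know of. We replace $\log N$ by $\sqrt{\log N}$, and we localize the argument to the scales that $K$ pathways can exploit.

Finally, entropy of order $\gamma^{-2}$ is critical for convex hulls in Hilbert space (Carl et al., 1999). Gao (2001) showed that taking the convex hull can then multiply the entropy by $\log^2(1/\gamma)$. For our class with $d=3$, the uniform entropy is multiplied by exactly one logarithm.

## 3 Methodology

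Inputs lie in $[-1,1]^d$. Let $\mathrm{Lip}$ be the set of functions $f:[-1,1]^2\to[-1,1]$ that are 1-Lipschitz for the Euclidean norm. We study
$$\mathcal F_{K,d}=\Big\{x\mapsto\sum_{k=1}^K\theta_kf_k(W_kx)\;:\;f_k\in\mathrm{Lip},\ \sum_k|\theta_k|\le1\Big\},$$
where each $W_k$ is a $2\times d$ matrix whose rows, called *gates*, are probability vectors. We include limits of softmax outputs. A gate is *saturated* if it is a coordinate vector.

Functions $f_k$ that ignore their second argument give SparXnet, without the bias term, as in the analysis of Ledent and Liu. Their general normalization has features bounded by $\chi$, $L$-Lipschitz functions bounded by $\chi L$, and $\sum_k|\theta_k|\le\Gamma$. It multiplies our class by $\chi L\Gamma$.

We consider two sample complexities, both for labels in $[-1,1]$.

- $N_{\rm reg}(\epsilon)$ is the least $N$ for which some estimator satisfies $\mathbb E\|\hat F-F^*\|_{L^2(P_X)}^2\le\epsilon$ for every distribution whose regression function $F^*$ lies in $\mathcal F_{K,d}$. The estimator may output any function.
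- $N_{\rm prop}(\epsilon)$ is the least $N$ for which some learner with output in $\mathcal F_{K,d}$ has expected excess square loss at most $\epsilon$, relative to $\mathcal F_{K,d}$, for every distribution.

Let $H(\gamma)$ be the logarithm of the $\gamma$-covering number of $\mathcal F_{K,d}$ in empirical $L^2$ distance, maximized over all finite samples. Let $\mathrm{fat}(\gamma)$ be the largest $n$ for which there are points $x^i$ and levels $s_i$ such that every $y\in\{\pm1\}^n$ has some $F\in\mathcal F_{K,d}$ with $y_i(F(x^i)-s_i)\ge\gamma$ for all $i$.

The letters $c,C$ denote positive absolute constants, and $\asymp$ hides only such constants.

## 4 Theoretical Analysis

Our main result gives the exact order of the sample complexity.

**Theorem 1.** *For all $d\ge3$, $K\ge1$ and $0<\epsilon\le c$,*
$$N_{\rm reg}(\epsilon)\asymp\epsilon^{-2}\log\big(2+\min\{K,1/\epsilon\}+d\epsilon\big).$$

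It rests on the following capacity estimate. Write
$$\Psi(\gamma)=\log\big(2+\min\{K,1/\gamma\}+d\gamma^2\big).$$

**Theorem 2.** *For all $d\ge3$, $K\ge1$ and $0<\gamma\le c$,*
$$H(\gamma)\asymp\mathrm{fat}(\gamma)\asymp\gamma^{-2}\Psi(\gamma).$$

The next result treats arbitrary distributions, which is the setting of (1).

**Theorem 3.** *Let $d\ge3$ and $K\ge1$. Let the loss take values in $[0,B]$ and be $\mathcal L$-Lipschitz in the prediction. With probability at least $1-\delta$, an empirical risk minimizer over $\mathcal F_{K,d}$ has excess risk at most*
$$C\mathcal L\sqrt{\frac{\log(dN)}N}+CB\sqrt{\frac{\log(2/\delta)}N}.$$
*Moreover, $N_{\rm prop}(\epsilon)\asymp\epsilon^{-2}\log(d/\epsilon)$ for $0<\epsilon\le c$.*

For $K\ge1/\epsilon$, the logarithm in Theorem 1 is of order $\log(d/\epsilon)$. In that range no learner of any kind improves on Theorem 3 for square loss.

Ledent and Liu point out that incomplete saturation harms interpretability. With two-input pathways it also has a statistical cost.

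**Corollary 4.** *Let $d=3$ and $0<\epsilon\le c$. If all gates are saturated, well-specified regression needs $O(\epsilon^{-2})$ samples for every $K$. If each gate may put weight up to $2\epsilon^{1/4}$ outside its main feature, it needs $\Omega(\epsilon^{-2}\log(2+\min\{K,1/\epsilon\}))$ samples.*

Our upper bound is not specific to softmax gates. For measures on a separable Hilbert space, define
$$\mathcal W_{1,2}(P,Q)=\sup_U\mathcal W_1(U_\#P,U_\#Q).$$
Here $\mathcal W_1$ is the 1-Wasserstein distance, and $U$ ranges over maps $x\mapsto(\langle v_1,x\rangle,\langle v_2,x\rangle)$ with $\|v_1\|,\|v_2\|\le1$.

**Corollary 5.** *If $P$ is supported on the unit ball and $P_N$ is its empirical measure, then*
$$\mathbb E\,\mathcal W_{1,2}(P,P_N)\le C\sqrt{\log(2N)/N}.$$
*This order is attained in every dimension at least two.*

Two mechanisms explain the factor $\log K$.

- **Voting turns correlation into margin.** A Lipschitz function on $m$ planar points can have correlation $\sqrt{\log m/m}$ with each random label, but its values fluctuate much more than that. A small weight on a third feature lets each pathway regroup the points. We arrange for two points to share a group at most once. Averaging $O(m)$ pathways then suppresses the fluctuations and preserves the correlation.
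- **The scales share one energy budget.** Apart from a part that is cheap to describe, $K$ pathways use only $O(\log K)$ dyadic scales. The squared contributions of these scales are jointly limited by $\int|\nabla f|^2$. We show that this constraint survives optimization over the gates.

## 5 Conclusion

For SparXnet with two-input pathways and at least three features, the sample complexity of well-specified regression grows logarithmically in $K$ until $K$ reaches a power of $1/\epsilon$. This growth occurs even when the gates are nearly saturated. In the agnostic setting, the factor $\sqrt{\log(dN)}$ in (1) is exactly what learners within the class must pay.

Our lower bounds concern the two-input model and use discrete input distributions. We have not determined the agnostic sample complexity of unrestricted learners when $K$ is small.

## A Missing Proofs

For $v\in(\mathbb R^p)^N$ with $p\in\{1,2\}$, put
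$$\|v\|^2=\frac1N\sum_i|v_i|^2,\qquad g(v)=\frac1{\sqrt N}\sum_i\langle g_i,v_i\rangle,$$
where the $g_i$ are independent standard Gaussian vectors. The *width* of a set $S$ is $w(S)=\mathbb E\sup_{v\in S}g(v)$. We write $r_j=2^{-j}$, and $f(t)=(f(t_i))_{i\le N}$ for $t\in(\mathbb R^2)^N$. Facts (F1)–(F6) are stated in Section A.4.

### A.1 Upper bound on the capacity

**Proposition 6.** *Let $0\le a\le b$ be integers and let $A\ge1$. Suppose $T\subset([-1,1]^2)^N$ is a union of at most $\exp(4^aA^2)$ sets, each of width at most $A$. There are a finite set $\mathcal C\subset[-1,1]^N$ and a symmetric convex set $D\subset\mathbb R^N$ with*
$$\log|\mathcal C|\le C4^aA^2,\qquad w(D)\le C\big(A+\sqrt{b-a}\big),$$
*such that $f(t)$ is within $5r_b$ of $\mathcal C+D$ for all $f\in\mathrm{Lip}$ and $t\in T$.*

*Proof.* Replace each piece of $T$ by a finite $r_b$-dense subset. It then suffices to treat finite $T$ with error $4r_b$.

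*Step 1: weighted nets.* Let $\nu$ be the average of the majorizing measures (F1) of the pieces. Put $p_j(t)=\nu\{s:\|s-t\|\le r_j\}$. Comparing the sum with the integral in (F1) gives, for every $t\in T$,
$$\sum_{j\ge a}r_j\sqrt{\log(1/p_j(t))}\le 2r_a\sqrt{4^aA^2}+CA\le CA. \tag{2}$$

For each $j$, repeatedly choose an unassigned point $s$ with the largest $p_j(s)$, and set $\pi_jt=s$ for all unassigned $t$ within $2r_j$ of $s$. Let $T_j$ be the set of chosen points. Their balls of radius $r_j$ are disjoint, so
$$\|t-\pi_jt\|\le2r_j,\qquad p_j(\pi_jt)\ge p_j(t),\qquad\sum_{s\in T_j}p_j(s)\le1.$$
Together with (2), this gives $\log|T_a|\le C4^aA^2$.

*Step 2: decomposition.* Extend each $f\in\mathrm{Lip}$ by reflection to a 1-Lipschitz function of period 4 in both variables. Its Fourier coefficients are indexed by $\xi\in\frac\pi2\mathbb Z^2$. By Parseval's identity, $\sum_\xi|\xi|^2|\hat f(\xi)|^2\le1$.

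Let $S_jf(z)=\mathbb Ef(z+r_jZ)$, with $Z$ a standard planar Gaussian. The operator $S_j$ has multiplier $e^{-r_j^2|\xi|^2/2}$, and $\|S_jf-f\|_\infty\le2r_j$. Let $\tilde f$ be a nearest point to $f$ in a uniform $r_a$-net of $\mathrm{Lip}$ from (F3). Up to an error of norm at most $4r_b$, the vector $f(t)$ equals
$$S_a\tilde f(\pi_at)+\Big[S_a(f-\tilde f)(\pi_at)+\sum_{j=a+1}^b\big(S_jf(\pi_jt)-S_{j-1}f(\pi_{j-1}t)\big)\Big]. \tag{3}$$
Let $\mathcal C$ be the set of possible first terms. It has the required size. Let $D$ be the symmetric convex hull of the possible bracketed terms.

*Step 3: one increment.* For $\xi\ne0$, write $u=r_j|\xi|$ and $\omega_j(\xi)=\min\{u,1/u\}$. Define
$$E_j(f)=\sum_{\xi\ne0}\omega_j(\xi)|\xi|^2|\hat f(\xi)|^2.$$
Since $\sum_j\omega_j(\xi)\le4$, we have $\sum_jE_j(f)\le4$.

Fix $j>a$ and $(s,s')\in T_j\times T_{j-1}$ with $\|s-s'\|\le6r_j$. Every pair occurring in (3) satisfies this condition. Put $\Delta(f)=S_jf(s)-S_{j-1}f(s')$, so that $\|\Delta(f)\|\le12r_j$. We have $g(\Delta(f))=\sum_{\xi\ne0}\hat f(\xi)\zeta_\xi$, where
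$$\zeta_\xi=\frac1{\sqrt N}\sum_ig_i\Big(e^{-u^2/2}e^{\mathrm i\langle\xi,s_i\rangle}-e^{-2u^2}e^{\mathrm i\langle\xi,s_i'\rangle}\Big).$$
The $i$th parenthesis has modulus at most $e^{-u^2/2}(|\xi||s_i-s_i'|+2u)$. Hence $\mathbb E|\zeta_\xi|^2\le64u^2e^{-u^2}$. The variable $V=\sum_{\xi\ne0}|\zeta_\xi|^2/(\omega_j(\xi)|\xi|^2)$ therefore satisfies
$$\mathbb EV\le64r_j^2\sum_{\xi\ne0}\max\{u,1/u\}e^{-u^2}\le C\sum_{l\in\mathbb Z}4^l2^{|l|}e^{-4^{l-1}}\le C.$$
The middle step uses that at most $C4^lr_j^{-2}$ nonzero frequencies have $u\le2^l$.

Set $\lambda=\sqrt{b-a+1}$ and
$$Y_{j,s,s'}=\sup_{f\in\mathrm{Lip}}\big[g(\Delta(f))-\lambda E_j(f)\big].$$
Cauchy–Schwarz gives $g(\Delta(f))\le\sqrt{VE_j(f)}$, so $\mathbb EY_{j,s,s'}\le\mathbb EV/(4\lambda)\le C/\lambda$. Moreover, $Y_{j,s,s'}$ is a $12r_j$-Lipschitz function of $(g_i)_{i\le N}$.

For $s\in T_a$, put $Y_{a,s}=\sup_fg(S_a(f-\tilde f)(s))$. This is $r_a$-Lipschitz in $(g_i)$. Parseval's identity and Cauchy–Schwarz give
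$$\mathbb EY_{a,s}\le r_a\Big(\sum_\xi e^{-r_a^2|\xi|^2}\Big)^{1/2}\le C.$$

*Step 4: all increments.* Let $\tau>0$. By Gaussian concentration (F2) and a union bound, with probability at least $1-2e^{-\tau}$ all these variables satisfy
$$Y_{a,s}\le C+Cr_a\sqrt{\log\tfrac1{p_a(s)}+\tau},\qquad
Y_{j,s,s'}\le\frac C\lambda+Cr_j\sqrt{\log\tfrac1{p_j(s)p_{j-1}(s')}+j-a+\tau}.$$
Sum these bounds along (3), using (2) and $\sum_jE_j(f)\le4$. Every bracketed term $v$ then satisfies
$$g(v)\le4\lambda+C(b-a)/\lambda+CA+C\sqrt\tau.$$
Integrating the tail bounds the expected positive part of $\sup_vg(v)$. Taking the symmetric convex hull at most doubles this bound. ∎

**Corollary 7.** *For every nonempty $T\subset([-1,1]^2)^N$ and independent uniform signs $\sigma_i$,*
$$\mathbb E\sup_{f\in\mathrm{Lip},\,t\in T}\frac1N\sum_i\sigma_if(t_i)\le C\,\frac{w(T)+\sqrt{\log(2N)}}{\sqrt N}.$$

*Proof.* Apply Proposition 6 with $a=0$, $A=1+w(T)$ and $b=\lceil\log_2N\rceil$. Then $w(\mathcal C)\le\sqrt{2\log|\mathcal C|}\le CA$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, and the approximation error contributes at most $5r_b$. ∎

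The next lemma uses Maurey's sampling argument in the localized form of Bellec (2019).

**Lemma 8.** *Fix $x^1,\dots,x^N\in[-1,1]^d$, and let $T$ consist of the vectors $(Wx^i)_{i\le N}$ over all pairs of gates $W$. For each integer $a\ge0$, the set $T$ satisfies the hypothesis of Proposition 6 with $A^2=C\log(2+d4^{-a})$.*

*Proof.* We have $T=\mathcal V\times\mathcal V$, where $\mathcal V$ is the convex hull of the $d$ feature columns. Let $\mathcal M$ be the set of averages of $4^a$ columns, with repetition allowed. Then $\log|\mathcal M|\le4^a\log(e+ed4^{-a})$.

For $v\in\mathcal V$, sampling the columns independently gives a random $\hat v\in\mathcal M$ with $\mathbb E\hat v=v$ and $\mathbb E\|\hat v-v\|^2\le r_a^2$. So the sets $\mathcal V_{\bar v}=\{v\in\mathcal V:\|v-\bar v\|\le r_a\}$, for $\bar v\in\mathcal M$, cover $\mathcal V$. For $v\in\mathcal V_{\bar v}$,
$$g(v-\bar v)=\mathbb E_{\hat v}\,g(\hat v-\bar v)\le2r_a\max_{v'\in\mathcal M}\frac{g(v'-\bar v)}{\|v'-\bar v\|},$$
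with $0/0=0$. Hence $w(\mathcal V_{\bar v})\le2r_a\sqrt{2\log|\mathcal M|}$. The products of two such sets are the required pieces. ∎

**Proposition 9.** *For $d\ge3$, $K\ge1$ and $0<\gamma\le1$, we have $H(\gamma)\le C\gamma^{-2}\Psi(\gamma)$.*

*Proof.* Rescaling $\gamma$ by a constant changes $\Psi$ by at most a constant factor. It is therefore enough to construct a $C\gamma$-cover. Let $b=\lceil\log_2(1/\gamma)\rceil$, and apply Lemma 8 and Proposition 6 with a value of $a$ chosen below. On the sample, every $F\in\mathcal F_{K,d}$ is within $5\gamma$ of a vector
$$\sum_k\theta_kc_k+v,\qquad c_k\in\mathcal C,\quad v\in D.$$

Suppose first that $K\le1/\gamma$. Take the largest $a$ with $4^a\le1/(K\gamma^2)$. Then $0\le a\le b$ and $b-a\le2+\log_2K$. Also $A^2\le C\log(2+dK\gamma^2)\le C\Psi(\gamma)$. Choosing the $c_k$ and an $\ell_1$ net of radius $\gamma$ for $\theta$ has logarithmic cost
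$$K\log|\mathcal C|+K\log(3/\gamma)\le C\gamma^{-2}\Psi(\gamma).$$
By Sudakov's inequality (F2), covering $D$ at radius $\gamma$ has logarithmic cost at most $Cw(D)^2/\gamma^2\le C\gamma^{-2}\Psi(\gamma)$.

If $K>1/\gamma$, take $a=0$. The sum of $D$ and the symmetric convex hull of $\mathcal C$ has width at most $C\sqrt{\log(d/\gamma)}$. Since $d/\gamma=(d\gamma^2)\gamma^{-3}$, this is at most $C\sqrt{\Psi(\gamma)}$. Sudakov's inequality finishes the proof. ∎

### A.2 The shattering construction

We first put the matching lower bound in a form that treats all points equally.

**Lemma 10.** *There is an absolute constant $c_0>0$ with the following property. For every integer $m\ge2$ there are points $z_1,\dots,z_m\in[0,1]^2$ and functions $f_y\in\mathrm{Lip}$, indexed by $y\in\{\pm1\}^m$, such that for uniform $y$ and every $t$,*
$$\mathbb E[f_y(z_t)\mid y_t]=\beta y_t,\qquad\text{where }\ \beta=c_0\sqrt{\log m/m}.$$

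*Proof.* Let $M=C_0m$, for an integer constant $C_0$ chosen below. By (F4), Kantorovich duality and symmetrization, some points $z_1,\dots,z_M\in[0,1]^2$ satisfy
$$\mathbb E\sup_{f\in\mathrm{Lip}}\sum_t\sigma_tf(z_t)\ge2c_1\sqrt{M\log M}.$$
Choose maximizers $f^0_\sigma$ with $f^0_{-\sigma}=-f^0_\sigma$. Put $\beta_t=\mathbb E\,\sigma_tf^0_\sigma(z_t)$ and $J=\{t:\beta_t\ge c_1\sqrt{\log M/M}\}$. Corollary 7, with $T$ a singleton, gives
$$c_1\sqrt{M\log M}\le\sum_{t\in J}\beta_t\le\mathbb E\sup_{f\in\mathrm{Lip}}\sum_{t\in J}\sigma_tf(z_t)\le C\sqrt{|J|\log M}.$$
Thus $|J|\ge cM$. Choose $C_0$ so that $|J|\ge m$, and renumber so that $\{1,\dots,m\}\subset J$. With $c_0=c_1/\sqrt{C_0}$ we have $\beta\le\beta_t$ for all $t\le m$.

Let $\eta_1,\dots,\eta_M$ be independent signs, with mean $\beta/\beta_t$ for $t\le m$ and mean zero otherwise. Put $\sigma_t=\eta_ty_t$ for $t\le m$ and $\sigma_t=\eta_t$ otherwise. Define $f_y=\mathbb E_\eta f^0_\sigma$, which lies in $\mathrm{Lip}$ by convexity.

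For uniform $y$, the vector $\sigma$ is uniform and independent of $(\eta_t)_{t\le m}$. So $\mathbb E\,y_tf_y(z_t)=(\mathbb E\eta_t)\beta_t=\beta$. The conditional statement follows because $f_{-y}=-f_y$. ∎

We next let many copies of this family vote. The groups are lines that meet at most once, a device familiar from combinatorial designs such as those of Nisan and Wigderson (1994).

Let $h=C_1m$ and $q=hm$, where $C_1$ is a large integer constant. Put $I=\mathbb Z_q\times\{1,\dots,m\}$. For $y\in\{\pm1\}^I$, $0\le k<h$ and $v\in\mathbb Z$, define
$$y^{k,v}=\big(y(v-kt,t)\big)_{t\le m},\qquad G_y(u,t)=\frac1h\sum_{k=0}^{h-1}f_{y^{k,u+kt}}(z_t).$$

**Lemma 11.** *There is $I_0\subset I$ with $|I_0|\ge qm/2$ such that every sign pattern on $I_0$ extends to some $y\in\{\pm1\}^I$ satisfying*
$$\beta/2\le y(u,t)\,G_y(u,t)\le3\beta/2\qquad\text{for all }(u,t)\in I. \tag{4}$$

*Proof.* Take $y$ uniform and fix $(u,t)$. Entry $t'$ of $y^{k,u+kt}$ is $y(u+k(t-t'),t')$. If $t'\ne t$ and $k\ne k'$, then $0<|(k-k')(t-t')|<q$. So the $h$ vectors $y^{k,u+kt}$ share the sign $y(u,t)$ and no other.

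Given $y(u,t)$, the $h$ summands of $G_y(u,t)$ are therefore independent. They lie in $[-1,1]$ and have mean $\beta y(u,t)$. By Hoeffding's inequality, (4) fails with probability at most
$$2|I|e^{-h\beta^2/8}=2C_1m^{3-C_1c_0^2/8}.$$
For $C_1$ large, this is below $1/2$ for all $m\ge2$. More than $2^{|I|-1}$ patterns then satisfy (4). By the Sauer–Shelah lemma, they shatter a set of size at least $|I|/2$. ∎

It remains to realize this vote with gates.

**Proposition 12.** *Let $d\ge3$, $K\ge1$ and $0<\gamma\le c$. There are $n\ge c\gamma^{-2}\Psi(\gamma)$ points $x^i$ such that every $y\in\{\pm1\}^n$ has some $F_y\in\mathcal F_{K,d}$ with*
$$\gamma\le y_iF_y(x^i)\le3\gamma\qquad\text{for all }i. \tag{5}$$
*For $d=3$, all gates can be chosen to put weight at least $1-\sqrt\gamma$ on one feature.*

*Proof.* Put $\kappa=\min\{K,1/\gamma\}$. We give one construction for each term inside $\Psi$ and use the largest. The second and third are needed only when $\kappa$ or $d\gamma^2$, respectively, exceeds a large constant.

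*The constant term.* A grid of spacing $2\gamma$ in the first two features has at least $c\gamma^{-2}$ points. Any assignment of the values $\pm\gamma$ is 1-Lipschitz on it and extends to a member of $\mathrm{Lip}$. One saturated pathway suffices.

*The pathway term.* Apply Lemmas 10 and 11 with $m=\lfloor\kappa^{1/6}\rfloor$, and set
$$R=\Big\lfloor\frac\beta{24q\gamma}\Big\rfloor,\qquad\Lambda=6qR.$$
We have $\beta/(24q\gamma)\ge cm^{-5/2}/\gamma\ge c\gamma^{-7/12}$. For large $\kappa$, it follows that $h\le K$, that $R\ge\gamma^{-1/2}$, and that $\beta/(4\Lambda)\in[\gamma,2\gamma]$.

Use the $2qR^2$ offsets $o=(6qi,3j)$ with $0\le i<R$ and $0\le j<2qR$. For each offset and each $(u,t)\in I_0$, with $0\le u<q$, take the point
$$x(o,u,t)=\Big(\frac{o+(3u,0)+z_t}\Lambda,\ \frac tm,\ 0,\dots,0\Big)\in[0,1]^d.$$
The number of points is at least
$$(qR)^2m\ge\frac{\beta^2m}{(48\gamma)^2}\ge c\gamma^{-2}\log\kappa.$$

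Given signs on these points, Lemma 11 supplies an extension $y_o\in\{\pm1\}^I$ satisfying (4) for each offset $o$. For each $k<h$, define
$$\psi_k\big(o+(3v,0)+z\big)=f_{y_o^{k,v}}(z),\qquad0\le v<2q,\quad z\in[0,1]^2.$$
These unit squares have distinct lower-left corners in $3\mathbb Z^2$, so they are at distance at least 2 from one another. Since $|\psi_k|\le1$, the function $\psi_k$ is 1-Lipschitz on their union. Extend it to a 1-Lipschitz function from $\mathbb R^2$ to $[-1,1]$.

Put $\alpha_k=3km/\Lambda$, so that $\alpha_k\le1/(2R)\le\sqrt\gamma$. Define
$$W_kx=\Big(\frac{x_1+\alpha_kx_3}{1+\alpha_k},\ x_2\Big),\qquad\phi_k(s_1,s_2)=\frac1{2\Lambda}\psi_k\big(\Lambda(1+\alpha_k)s_1,\ \Lambda s_2\big).$$
The rows of $W_k$ are gates with the claimed near-saturation, and $\phi_k\in\mathrm{Lip}$. The third feature shifts the argument of $\psi_k$ by $\Lambda\alpha_kt/m=3kt$. Since $u+kt<2q$, we obtain
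$$\frac1h\sum_{k<h}\phi_k\big(W_kx(o,u,t)\big)=\frac1{2\Lambda h}\sum_{k<h}\psi_k\big(o+(3(u+kt),0)+z_t\big)=\frac{G_{y_o}(u,t)}{2\Lambda}.$$
Multiplying the output weights by $4\Lambda\gamma/\beta\le1$ turns (4) into (5).

*The feature term.* Let $\rho=d\gamma^2$ be large. With $c_2$ from (F5), take $n=\lfloor\frac12c_2^2\gamma^{-2}\log\rho\rfloor$ and $p=\lfloor d/2\rfloor$. Then $p/n\ge\sqrt\rho$, so $\gamma\sqrt n\le c_2\sqrt{\log(p/n)}$. Use the vectors from (F5) and their negatives as feature columns. Their convex hull contains $\gamma\{\pm1\}^n$, so one pathway with $f(s_1,s_2)=s_1$ gives (5). This case does not arise when $d=3$. ∎

### A.3 Proofs of the main results

We use the Varshamov–Gilbert bound: some $e^{n/8}$ or more patterns in $\{\pm1\}^n$ have pairwise Hamming distance at least $n/4$. Functions that realize these patterns with margin $\gamma$ are at empirical $L^2$ distance at least $\gamma$ from one another.

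**Proof of Theorem 2.** The preceding observation gives $\mathrm{fat}(\gamma)\le8H(\gamma/3)$. Combine this with Propositions 9 and 12. ∎

**Proof of Theorem 1.** For the lower bound, take $\gamma=3\sqrt\epsilon$, and let $X$ be uniform on the $n$ points of Proposition 12. For each Varshamov–Gilbert pattern $y$, let $Y\in\{\pm1\}$ have conditional mean $F_y(X)$.

By (5), the law of $N$ observations has Kullback–Leibler divergence at most $9N\gamma^2$ from the law with unbiased labels. Suppose $N\le n/(300\gamma^2)$. For small $\epsilon$ we have $n\ge24$, so Fano's inequality shows that every test for $y$ errs with average probability at least
$$1-\frac{9N\gamma^2+\log2}{n/8}\ge\frac12.$$
Every estimator therefore has worst-case risk at least $\gamma^2/8>\epsilon$. Thus $N_{\rm reg}(\epsilon)\ge c\gamma^{-4}\Psi(\gamma)$, which has the stated order.

For the upper bound we use a standard empirical-net estimator (see Rakhlin et al., 2017). Take $\gamma=c\sqrt\epsilon$ and two samples of size $n=\lceil C\gamma^{-4}\Psi(\gamma)\rceil$. Use the first to choose an empirical $\gamma$-net $\mathcal G\subset\mathcal F_{K,d}$ with $\log|\mathcal G|\le H(\gamma)$.

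Apply (F6) to $\mathcal F_{K,d}-F^*$. By Proposition 9, outside an event of probability $3e^{-1/\gamma^2}$, some $G\in\mathcal G$ has $\|G-F^*\|_{L^2(P_X)}\le3\gamma$. Hence $\mathbb E\min_{G\in\mathcal G}\|G-F^*\|^2_{L^2(P_X)}\le C\gamma^2$.

Let $\hat F$ minimize the square loss over $\mathcal G$ on the second sample. For fixed $G$, the variable $Z=(Y-G(X))^2-(Y-F^*(X))^2$ satisfies
$$|Z|\le4,\qquad\mathbb EZ=\|G-F^*\|_{L^2(P_X)}^2,\qquad\mathbb EZ^2\le16\,\mathbb EZ.$$
Bernstein's inequality and a union bound give
$$\mathbb E\|\hat F-F^*\|_{L^2(P_X)}^2\le C\Big(\gamma^2+\frac{1+H(\gamma)}n\Big)\le C\gamma^2\le\epsilon.\qquad∎$$

**Proof of Theorem 3.** The set $T$ in Lemma 8 has width at most $2\sqrt{2\log d}$. The class $\mathcal F_{K,d}$ lies in the convex hull of $\mathcal F_{1,d}$. By Corollary 7, its Rademacher complexity is therefore at most $C\sqrt{\log(dN)/N}$. Symmetrization, contraction and McDiarmid's inequality give the excess risk bound. This also gives $N_{\rm prop}(\epsilon)\le C\epsilon^{-2}\log(d/\epsilon)$.

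For the converse, Theorem 1 gives $N_{\rm prop}(\epsilon)\ge c\epsilon^{-2}\log(2+d\epsilon)$. It remains to prove the bound $c\epsilon^{-2}\log(1/\epsilon)$, which we do by the usual finite-population argument.

For a large integer $s$, apply Lemma 10 with $m=s^2$. Translate its points by $(3i,3j)$ for $0\le i,j<s$, scale by $1/(3s)$, and set all other features to zero. This gives $M=s^4$ points $x^i$. Assign them independent uniform labels $y_i\in\{\pm1\}$. Let $\mathcal R_y$ be the square risk under the uniform distribution on the labelled points.

Glue the functions of Lemma 10 across the squares, as in Proposition 12. This yields $F_y\in\mathcal F_{1,d}$ with $|F_y|\le1/(3s)$ and $\mathbb E\,y_iF_y(x^i)=\beta/(3s)$. Therefore
$$\mathbb E\,\mathcal R_y(F_y)\le1-\frac{2\beta}{3s}+\frac1{9s^2}\le1-c\sqrt{\frac{\log M}M}.$$

A learner sees at most $N$ of the points, and its output $\hat F$ is independent of the other labels. On the plane containing the points, every member of $\mathcal F_{K,d}$ lies in $\sqrt2\,\mathrm{Lip}$. Corollary 7, applied to the observed points, gives
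$$\mathbb E\,\mathcal R_y(\hat F)\ge1-\frac2M\,\mathbb E\sum_iy_i\hat F(x^i)\ge1-\frac{C\sqrt{N\log(2N)}}M.$$
If $N\le c'M$ for a small constant $c'$, some labelling has expected excess risk at least $\frac c2\sqrt{\log M/M}$. We can choose $M\asymp\epsilon^{-2}\log(1/\epsilon)$ so that this exceeds $\epsilon$. ∎

**Proof of Corollary 4.** Saturated pathways that use the same ordered pair of features can be merged. The saturated class therefore lies in $\mathcal F_{9,3}$, and Theorem 1 gives the first claim. For the second, the lower bound of Theorem 1 with $d=3$ uses only gates with weight at most $\sqrt\gamma\le2\epsilon^{1/4}$ outside their main feature. ∎

**Proof of Corollary 5.** For $x^1,\dots,x^N$ in the unit ball, the set $T$ of vectors $(Ux^i)_{i\le N}$ satisfies
$$w(T)\le2N^{-1/2}\,\mathbb E\Big\|\sum_ig_ix^i\Big\|\le2,$$
where the norm is that of the Hilbert space. Every 1-Lipschitz function on $[-1,1]^2$ that vanishes at the origin lies in $\sqrt2\,\mathrm{Lip}$. Kantorovich duality, symmetrization and Corollary 7 give the upper bound. By (F4) and the triangle inequality, the uniform distribution on a centred unit square attains this order. ∎

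### A.4 Some classic lemmas

The following results are known.

**(F1) Majorizing measures** (Talagrand, 1987). Every finite set $S$ carries a probability measure $\nu$ such that, for all $t\in S$,
$$\int_0^\infty\sqrt{\log\big(1/\nu\{s:\|s-t\|\le r\}\big)}\,dr\le Cw(S).$$

**(F2) Sudakov's inequality and Gaussian concentration** (Ledoux and Talagrand, 1991). A set $S$ has an $r$-cover of logarithmic size at most $Cw(S)^2/r^2$. An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\ell\sqrt{2\tau}$ with probability at most $e^{-\tau}$.

**(F3) Lipschitz entropy** (Kolmogorov and Tikhomirov, 1959). For $0<r\le1$, the class $\mathrm{Lip}$ has a uniform $r$-net of logarithmic size at most $Cr^{-2}$.

**(F4) Planar matching** (Ajtai, Komlós and Tusnády, 1984). Take two independent uniform samples of size $M\ge2$ in the unit square. The expected total length of a shortest matching between them is at least $c\sqrt{M\log M}$.

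**(F5) Sign polytopes** (Litvak et al., 2005). There is $c_2\in(0,1)$ with the following property. Whenever $p\ge Cn$, some $p$ vectors in $\{\pm1\}^n$ have a symmetric convex hull that contains every $v$ with $\max_i|v_i|\le c_2$ and $\sum_iv_i^2\le c_2^2\log(p/n)$.

**(F6) Comparison of norms** (Györfi et al., 2002, Theorem 11.2). Let a class be bounded by 2 in absolute value, with uniform empirical $L^2$ entropy at most $H(\cdot)$. For an i.i.d. sample of size $n$, the probability that some member $f$ has $\|f\|_{L^2(P)}>2\|f\|_{L^2(P_n)}+\gamma$ is at most $3\exp(H(c\gamma)-cn\gamma^2)$.
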